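# REVERSING THE OBJECTIVE: A SIMPLER CONVERGENCE PROOF FOR ASQ

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

ASQ compresses a model by running ADMM with a projection onto a finite set of sparse and quantized vectors. Its convergence theorem assumes a fixed feasible set, an exact Euclidean projection, a $\beta$-smooth objective, a relative error $\varepsilon$ in the continuous update, and a penalty $\lambda>5(\beta+\varepsilon)$. The original proof combines a recursion for the residuals with a tuned potential function. We give a simpler proof of the whole theorem, including its bound on the number of changes of the discrete iterate. The idea is to *subtract* the objective from the projection cost. The resulting function is strongly convex, and comparing its values at two successive discrete iterates yields both estimates that the proof needs. In a separate argument, the same function gives convergence under the weaker condition $\lambda>2(\beta+\varepsilon)$, and an example shows that this threshold cannot be lowered.

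## 1 INTRODUCTION

The Alternating Direction Method of Multipliers (ADMM; Boyd et al., 2011) is well suited to model compression because it separates training from the discrete constraint. ASQ (Anonymous, 2026) uses it to impose sparsity and quantization together. The main theorem of that paper concerns a smooth objective, a fixed finite feasible set, and a sufficiently large penalty. It states that the discrete iterate stops changing after finitely many steps and that the continuous iterate converges to the same point, which is stationary. The continuous subproblem need only be solved to a relative accuracy.

The difficulty comes from the order of the updates. Standard analyses of nonconvex ADMM update the dual variable directly after the smooth block, so that the dual variable is a multiple of a gradient and is controlled by smoothness. In ASQ, a discontinuous projection comes between these two steps. The original proof therefore subtracts consecutive optimality conditions, derives a recursion for the residual, squares it by convexity, and balances it against a descent inequality. This takes a potential function built from five auxiliary constants.

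In this work, we replace that construction with one function: the projection cost minus the objective. Its gradient is small at the old discrete iterate, and at the new discrete iterate its gradient is comparable to the next residual. The textbook relation between gradients and values of a strongly convex function then shows directly that the residuals are square-summable. The only property of smooth functions used for this relation is the descent lemma.

This proves every conclusion of the original theorem under its original hypotheses (Theorem 3.1). As a by-product, which the simpler proof does not need, we lower the penalty threshold from $5(\beta+\varepsilon)$ to the optimal value $2(\beta+\varepsilon)$ for all conclusions except the explicit count of changes (Theorem 3.2). Here $\beta$ is the smoothness constant and $\varepsilon$ is the relative error.

## 2 BACKGROUND

Nonconvex ADMM is usually analyzed by showing that the augmented Lagrangian decreases (Li & Pong, 2015; Hong et al., 2016; Wang et al., 2019). Huang et al. (2021) carried this out for discrete feasible sets, with exact and inexact updates, and formulated the notion of stationarity used here. For exact updates, their penalty condition holds whenever $\lambda>2\beta$. Themelis & Patrinos (2020) obtained tight penalty bounds through the Douglas–Rachford envelope.

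These arguments place the dual update directly after the smooth block, where an exact update gives $\lambda u^{t+1}=-\nabla f(x^{t+1})$. In the order used by ASQ, this identity acquires the extra term $-\lambda(z^{t+1}-z^t)$, so the arguments do not apply as they stand.

Recent work gives guarantees of other kinds. For the order used by ASQ, Lee et al. (2026) state that limit points are stationary under a sparsity constraint, with the penalty condition of Huang et al. in the exact case. Lin et al. (2026) allow a nonsmooth last block and prove that cluster points are KKT points, assuming subtransversality and a sufficiently large penalty. Lucas et al. (2026) prove convergence for layerwise quantization with growing penalties. The only earlier proof of the ASQ theorem that we know is the original one.

Several of our ingredients are borrowed. From Anonymous (2026) we keep the residual $x^{t+1}-z^t$ and the closing argument based on the separation of feasible points. Our inequality (15) is a version of the usual sufficient decrease estimate, which also appears there. Proposition 3.1 is classical (Polyak, 1963; Nesterov, 2004). The minimum of our auxiliary function is the Moreau envelope of $-f$, and the potential in Appendix C is the difference-of-envelopes function that Themelis et al. (2020) introduced for a different algorithm. Our contribution is to apply these objects to ADMM with the projection last.

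## 3 METHOD

### 3.1 PROBLEM FORMULATION

Let $\mathcal C\subset\mathbb R^n$ be finite and nonempty, and consider

$$\min_x\ f(x)\quad\text{s.t.}\quad x\in\mathcal C. \tag{1}$$

In ASQ, $\mathcal C$ consists of the vectors with at most $k$ nonzero entries whose coordinates lie in a fixed finite grid containing zero. We use only its finiteness.

All norms are Euclidean. We write $\Pi_{\mathcal C}(v)$ for the set of points of $\mathcal C$ nearest to $v$, and $f_{\min}:=\min_{\mathcal C}f$. Let $\delta>0$ be the least distance between distinct points of $\mathcal C$. If $\mathcal C$ is a singleton, any $\delta>0$ may be used.

### 3.2 ADMM WITH THE PROJECTION LAST

Fix $\lambda>0$, $z^0\in\mathcal C$ and $u^0\in\mathbb R^n$. For $t\ge0$, the iteration is

$$x^{t+1}\approx\operatorname*{argmin}_x\ \phi_t(x),\qquad \phi_t(x):=f(x)+\tfrac\lambda2\|x-z^t+u^t\|^2, \tag{2}$$

$$z^{t+1}\in\Pi_{\mathcal C}(v^t),\qquad v^t:=x^{t+1}+u^t, \tag{3}$$

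$$u^{t+1}=u^t+x^{t+1}-z^{t+1}. \tag{4}$$

Ties in (3) may be broken arbitrarily. The accuracy required in (2) is given in Assumption 3.2.

### 3.3 REVERSING THE OBJECTIVE

The function $\phi_t$ adds $f$ to a quadratic. For the analysis, we instead subtract $f$ from the quadratic that the projection minimizes:

$$\psi_t(y):=\tfrac\lambda2\|y-v^t\|^2-f(y). \tag{5}$$

By (3), $z^{t+1}$ minimizes $f+\psi_t$ over $\mathcal C$. Since $z^t\in\mathcal C$,

$$f(z^t)-f(z^{t+1})\ \ge\ \psi_t(z^{t+1})-\psi_t(z^t). \tag{6}$$

The left side telescopes, so it remains to bound the right side from below. This is possible because $\psi_t$ lies between two convex quadratics.

**Proposition 3.1 (Quadratic bounds).** *Suppose that $\nabla f$ is $\beta$-Lipschitz and $\lambda>\beta$. Then $\psi_t$ attains its minimum on $\mathbb R^n$, and for all $y,h\in\mathbb R^n$,*

$$\tfrac{\lambda-\beta}{2}\|h\|^2\ \le\ \psi_t(y+h)-\psi_t(y)-\langle\nabla\psi_t(y),h\rangle\ \le\ \tfrac{\lambda+\beta}{2}\|h\|^2, \tag{7}$$

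$$\frac{\|\nabla\psi_t(y)\|^2}{2(\lambda+\beta)}\ \le\ \psi_t(y)-\min\psi_t\ \le\ \frac{\|\nabla\psi_t(y)\|^2}{2(\lambda-\beta)}. \tag{8}$$

Appendix A recalls the short proof.

### 3.4 CONVERGENCE ANALYSIS

The two assumptions are those of Anonymous (2026).

**Assumption 3.1 (Smoothness).** *The function $f$ is differentiable on $\mathbb R^n$, and $\nabla f$ is $\beta$-Lipschitz.*

**Assumption 3.2 (Inexact $x$-update).** *For some $\varepsilon\ge0$ and all $t\ge0$,*

$$\|\nabla\phi_t(x^{t+1})\|\le\varepsilon\|x^{t+1}-z^t\|. \tag{9}$$

When $\lambda>\beta$, the function $\phi_t$ is strongly convex and its minimizer satisfies (9), so an admissible update always exists. We write $L:=\beta+\varepsilon$.

**Definition 3.1 ($\lambda$-stationary point; Huang et al., 2021).** We call $\bar z\in\mathcal C$ *$\lambda$-stationary* for (1) if $\bar z\in\Pi_{\mathcal C}\big(\bar z-\lambda^{-1}\nabla f(\bar z)\big)$.

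**Theorem 3.1 (Convergence of ASQ).** *Let $\mathcal C$ be finite, let Assumptions 3.1 and 3.2 hold, and let $\lambda>5L$. Then the iterates (2)–(4) have the following properties.*

1. ***Successive-step convergence:*** *$\sum_{t\ge1}\|x^{t+1}-x^t\|^2<\infty$, and both $\|x^{t+1}-x^t\|$ and $\|x^{t+1}-z^{t+1}\|$ tend to zero.*
2. ***Finite-time identification:*** *For some $\bar z\in\mathcal C$ and $T_0\ge1$, we have $z^t=\bar z$ whenever $t\ge T_0$.*
3. ***Stationarity:*** *$x^t\to\bar z$, $u^t\to-\lambda^{-1}\nabla f(\bar z)$, and $\bar z$ is $\lambda$-stationary.*
4. ***Number of changes:*** *With $F:=f(z^1)-f_{\min}$,*

$$\#\{t\ge1:z^{t+1}\ne z^t\}\ \le\ \frac{3F+\frac\lambda4\|x^2-z^1\|^2}{(\lambda-2L)\,\delta^2}. \tag{10}$$

The right side of (10) never exceeds the bound in the original paper, as Appendix B.2 verifies. The statement therefore contains both Theorem 3.1 of Anonymous (2026) and its fuller version, Theorem B.1.

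*Proof sketch.* Scale so that $\lambda=1$, and let $r_t=\|x^{t+1}-z^t\|$. The gradient of $\psi_t$ has norm at most $Lr_t$ at $z^t$ and at least $(1-L)r_{t+1}$ at $z^{t+1}$. Hence (6) and (8) give

$$f(z^t)-f(z^{t+1})\ \ge\ \tfrac14r_{t+1}^2-\tfrac1{40}r_t^2,$$

so the residuals are square-summable. By (6) and (7), the steps of $z^t$ are square-summable too, and in a finite set they must eventually vanish. Appendix B gives the complete argument.

The estimate above has room to spare. A closer look at $\psi_t$ determines the exact threshold.

**Theorem 3.2 (Optimal penalty threshold).** *For finite $\mathcal C$ and under Assumptions 3.1 and 3.2, conclusions 1–3 of Theorem 3.1 hold whenever $\lambda>2L$. Conversely, for any $\beta,\varepsilon\ge0$ and $0<\lambda\le2L$, there is a one-dimensional instance with a run that satisfies both assumptions and in which $x^t$ does not converge.*

The proof is in Appendix C.

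## 4 DISCUSSION

**Where the simplification comes from.** The original proof bounds the next residual by the triangle inequality, in terms of the current residual and the movement of $z^t$. It also bounds that movement in terms of the residual. The two estimates feed into each other, and closing the loop requires tuned weights and produces the factor 5. In our proof, passing through $\min\psi_t$ removes the movement of $z^t$ from the residual estimate. We can then sum the residuals first and the movements second, with no loop to close.

**Scope of the guarantee.** Like the original theorem, our results concern exact Euclidean projection onto a fixed set. They do not cover the changing quantization scales or Fisher weights used in the ASQ experiments, and they do not assert global optimality of the limit.

## 5 CONCLUSION

Subtracting the objective from the projection cost reduces the ASQ convergence theorem to two telescoping inequalities. The proof keeps the original hypotheses and recovers all of the original conclusions. Under the same smoothness and accuracy assumptions, the same function shows that $\lambda>2(\beta+\varepsilon)$ is exactly the condition that guarantees convergence on every finite feasible set.

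# Appendix

## A PROOF OF PROPOSITION 3.1

*Proof.* Integrating the gradient along a segment gives the descent lemma:

$$|f(y+h)-f(y)-\langle\nabla f(y),h\rangle|=\Big|\int_0^1\langle\nabla f(y+\tau h)-\nabla f(y),h\rangle\,d\tau\Big|\le\tfrac\beta2\|h\|^2.$$

Expanding the square in (5) now gives (7). The lower bound in (7) makes $\psi_t$ coercive, so its minimum is attained. Finally, (7) places $\psi_t(y+h)$ between the two quadratics $\psi_t(y)+\langle\nabla\psi_t(y),h\rangle+\frac{\lambda\mp\beta}{2}\|h\|^2$. Minimizing all three functions over $h$ gives (8). □

## B CONVERGENCE ANALYSIS

### B.1 Convergence Result

*Proof of Theorem 3.1.* Dividing $f$, $\beta$, $\varepsilon$ and the penalty by $\lambda$ changes neither the iterates nor the claims. We may thus assume $\lambda=1$, so that $\beta\le L<1/5$. Write

$$d^t:=x^{t+1}-z^t,\qquad w^t:=\nabla f(z^t)+u^t,\qquad r_t:=\|d^t\|,\qquad s_t:=\|z^{t+1}-z^t\|.$$

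**Step 1: Two gradients.** We have $w^t+d^t=\nabla\phi_t(x^{t+1})+\nabla f(z^t)-\nabla f(x^{t+1})$. The two assumptions therefore give, for every $t\ge0$,

$$\|w^t+d^t\|\le Lr_t. \tag{11}$$

By (3) and (4), $v^t=z^t+u^t+d^t=z^{t+1}+u^{t+1}$. Substituting these expressions into $\nabla\psi_t(y)=y-v^t-\nabla f(y)$ and using (11) at $t$ and $t+1$, we obtain

$$\|\nabla\psi_t(z^t)\|=\|w^t+d^t\|\le Lr_t, \tag{12}$$

$$\|\nabla\psi_t(z^{t+1})\|=\|w^{t+1}\|\ge(1-L)r_{t+1}. \tag{13}$$

**Step 2: Two decrease estimates.** In (6), apply the lower bound of (8) at $z^{t+1}$ and the upper bound at $z^t$. Since $\beta\le L<1/5$,

$$f(z^t)-f(z^{t+1})\ \ge\ \frac{(1-L)^2}{2(1+\beta)}\,r_{t+1}^2-\frac{L^2}{2(1-\beta)}\,r_t^2\ \ge\ \frac{r_{t+1}^2}{4}-\frac{r_t^2}{40}. \tag{14}$$

Alternatively, apply the lower bound of (7) at $y=z^t$, followed by (12) and $2r_ts_t\le r_t^2+s_t^2$:

$$f(z^t)-f(z^{t+1})\ \ge\ \frac{1-\beta}{2}\,s_t^2-Lr_ts_t\ \ge\ \frac{1-2L}{2}\,s_t^2-\frac L2\,r_t^2. \tag{15}$$

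**Step 3: Summation.** The left sides, summed over $t=1,\dots,T$, total at most $F$. Thus (14) gives $\frac9{40}\sum_{t\ge2}r_t^2\le F+\frac1{40}r_1^2$, that is,

$$\sum_{t\ge1}r_t^2\le\frac{40F+10r_1^2}{9}.$$

Then (15) and $L<1/5$ give

$$(1-2L)\sum_{t\ge1}s_t^2\ \le\ 2F+L\sum_{t\ge1}r_t^2\ \le\ 3F+\tfrac14r_1^2.$$

Every nonzero $s_t$ is at least $\delta$, which proves (10).

**Step 4: The limit.** Only finitely many $s_t$ are nonzero, so $z^t=\bar z$ from some index $T_0$ on. For $t>T_0$,

$$x^{t+1}-z^{t+1}=x^{t+1}-\bar z=d^t,\qquad x^{t+1}-x^t=d^t-d^{t-1}.$$

Since $\sum_t r_t^2<\infty$, conclusion 1 follows and $x^t\to\bar z$. By (11), $w^t\to0$, so $u^t\to-\nabla f(\bar z)$ and $v^t\to\bar z-\nabla f(\bar z)$. For each $z\in\mathcal C$ and $t\ge T_0$, (3) gives $\|\bar z-v^t\|\le\|z-v^t\|$. Passing to the limit shows that $\bar z\in\Pi_{\mathcal C}(\bar z-\nabla f(\bar z))$. □

### B.2 Comparison with the Original Bound

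Equation (34) of Anonymous (2026) bounds the number of changes by

$$\frac{4F+4A\|x^2-z^1\|^2}{\sigma\delta^2}, \tag{16}$$

where $m=\frac{\lambda+L}{\lambda-2L}$, $\sigma=\lambda-L-2Lm$, and $A=\frac{\lambda-L}{\lambda-2L}\cdot\frac{2Lm+\sigma}{4m^2}$. For $\lambda>5L$ we have $1\le m<2$, and hence $0<\sigma\le\lambda-2L$. Moreover,

$$4A=\Big(\frac{\lambda-L}{\lambda+L}\Big)^2(\lambda-2L)\ \ge\ \frac49\cdot\frac{3\lambda}{5}\ >\ \frac\lambda4.$$

Since $F\ge0$, the right side of (10) is at most (16).

## C PROOF OF THEOREM 3.2

*Proof.* We again scale to $\lambda=1$ and keep the notation of Appendix B.1. Suppose first that $L<1/2$. Inequalities (11), (12) and (15) remain valid. Once $\sum_t r_t^2<\infty$ is known, (15) gives $\sum_t s_t^2<\infty$, and Step 4 above applies unchanged. It therefore suffices to prove that the residuals are square-summable.

**Step 1: An envelope.** Define

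$$V_t:=\tfrac12\|z^{t+1}-v^t\|^2-\min\psi_t\ \ge\ f(z^{t+1})\ \ge\ f_{\min}.$$

Fix $t\ge1$, let $y$ minimize $\psi_t$, and write $d:=d^t$ and $q:=y-z^t$. Since $v^t=v^{t-1}+d$, we have $\nabla\psi_{t-1}(y)=d$. By (8) and (3), respectively,

$$V_{t-1}\ge\tfrac12\|z^t-v^{t-1}\|^2-\psi_{t-1}(y)+\frac{\|d\|^2}{2(1+\beta)},\qquad V_t\le\tfrac12\|z^t-v^t\|^2-\psi_t(y).$$

Subtracting and expanding the squares gives

$$V_{t-1}-V_t\ \ge\ \frac{\|d\|^2}{2(1+\beta)}-\langle q,d\rangle. \tag{17}$$

**Step 2: The inner product.** The equation $\nabla\psi_t(y)=0$ reads $q=\nabla f(y)-\nabla f(x^{t+1})+\nabla\phi_t(x^{t+1})$. As $y-x^{t+1}=q-d$, it follows that

$$\|q\|\le\beta\|q-d\|+\varepsilon\|d\|. \tag{18}$$

We claim that $\langle q,d\rangle\le\theta\|d\|^2$, where $\theta:=L/(1+\beta)<1/2$. If $L=0$, then $q=0$ and the claim holds. Otherwise, suppose that it fails. Then $\theta\|d\|<\|q\|$ by Cauchy–Schwarz, and

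$$\theta^2\|q-d\|^2<\theta^2\|q\|^2+(1-2\theta)\,\theta^2\|d\|^2<(1-\theta)^2\|q\|^2.$$

Multiplying (18) by $\theta$ now gives $\theta\|q\|<\big(\beta(1-\theta)+\varepsilon\big)\|q\|=\theta\|q\|$, a contradiction. Inserting the claim into (17), we obtain

$$V_{t-1}-V_t\ \ge\ \frac{1-2L}{2(1+\beta)}\,r_t^2.$$

Since $V_t\ge f_{\min}$, summation gives $\sum_t r_t^2<\infty$.

**Step 3: Optimality.** Now suppose that $L\ge1/2$. Put $b:=\min\{\beta,1/2\}$, so that $0\le\frac12-b\le\varepsilon$. Take $f(x)=-bx^2/2$ on $\mathbb R$ and $\mathcal C=\{0,1\}$, and set

$$z^t=0,\qquad u^t=\tfrac14(-1)^t,\qquad x^{t+1}=-2u^t\qquad(t\ge0).$$

Assumption 3.1 holds because $b\le\beta$. Assumption 3.2 holds because $\nabla\phi_t(x^{t+1})=(\frac12-b)\,x^{t+1}$. The point $v^t=-u^t$ has unique projection $0$, and $u^{t+1}=-u^t$, so (3) and (4) hold as well. Yet $x^t$ alternates between $-\frac12$ and $\frac12$. □
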